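\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{H\arabic{hypothesis}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\law}{Law}

\title{First order $\Gamma$-expansion and Gaussian fluctuations\\ for a class of Entropic Variational Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

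\begin{document}
\maketitle

\begin{abstract}
Cosenza and Nenna identified the small noise $\Gamma$-limit, on path space, of the entropic formulation of potential mean-field games with quadratic Hamiltonian. We determine the next order. The initial law is only required to have finite entropy and second moment. The running cost must grow at most linearly along the heat flow, and the terminal cost must either do the same or be finite only on measures of finite entropy. We then prove a first order $\Gamma$-expansion on path space, with no regularity or Fisher information assumption on the minimizers. If the costs are also convex, the optimal trajectories with diffusivity $\nu$ stay within $O(\sqrt\nu)$ of the deterministic ones, in probability. If moreover the running cost contains a local term such as $\int\rho^q$, $q>1$, they satisfy a functional central limit theorem, in every dimension and with vacuum allowed. These two results hold up to the final time for terminal costs of the first kind, and up to any earlier time otherwise. Examples show that the growth condition on the running cost cannot be omitted and that the remainder in the expansion has no general rate.
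\end{abstract}
\noindent{\footnotesize\textbf{AMS-Subject Classification}}. 49N80, 49J45, 60F17, 49Q22.
\tableofcontents

\section{Introduction}

The theory of Mean-Field Games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, models the equilibria of a continuum of identical agents. For a quadratic Hamiltonian and a diffusivity $\nu\ge0$, the value function $u$ and the density $\rho$ of the agents formally solve
\begin{equation}\label{e:system}
\left\{\begin{aligned}
&-\partial_tu-\tfrac\nu2\Delta u+\tfrac12|\nabla u|^2=f[\rho_t], && u_{|t=1}=g[\rho_1],\\
&\partial_t\rho-\tfrac\nu2\Delta\rho-\dive(\rho\nabla u)=0, && \rho_{|t=0}=\rho_0,
\end{aligned}\right.
\end{equation}
in $(0,1)\times\R^d$. The game is \emph{potential} if $f$ and $g$ are the first variations of two energies $F$ and $G$. Equilibria can then be obtained by minimizing over probability measures $Q$ on the path space $\Omega=C([0,1];\R^d)$. The functionals, introduced in \cite{BCDN} for $\nu>0$ and in \cite{BCS} for $\nu=0$, are
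\begin{equation}\label{e:L}
\cL_\nu(Q)=\nu H(Q|R^\nu)+\cC(Q),\qquad \cL_0(Q)=\cK(Q)+\cC(Q),
\end{equation}
under the constraint $Q_0=\rho_0$. Here $Q_t$ is the marginal at time $t$, $H(\cdot|R^\nu)$ is the entropy relative to the reversible Wiener measure, and
\[
\cK(Q)=\frac12\int_\Omega\int_0^1|\dot\omega_t|^2\,dt\,dQ(\omega),\qquad \cC(Q)=\int_0^1F(Q_t)\,dt+G(Q_1).
\]
If $F=0$ and $G$ prescribes the terminal marginal, these are the Schr\"odinger problem and the quadratic optimal transport problem.

The main theorem of Cosenza and Nenna \cite[Theorem 1.3]{CN} states that $\cL_\nu$ $\Gamma$-converges to $\cL_0$, for the Schr\"odinger problem and for costs which are the sum of a convex local energy with power growth and of a $W_2$-continuous, narrowly lower semicontinuous term. They also expand the minimum value to first order, provided a suitable minimizer of the limit problem has time-integrable Fisher information \cite[Theorem 1.2]{CN}. This condition already fails for a quadratic coupling with a harmonic potential, see Section \ref{sec:examples}.

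The purpose of this paper is to carry the $\Gamma$-convergence on path space to the next order, and to describe the optimal trajectories at the scale $\sqrt\nu$. Without running cost, the first order term of the value is studied under various regularity assumptions in \cite{EMR,CT,Pal,CGN}. A first order $\Gamma$-expansion of static entropic transport is proved in \cite{NPPT}, for a regular duality gap and contact set. Gaussian and diffusion approximations of Schr\"odinger bridges with smooth Brenier map appear in \cite{Pal,MP}. For Mean-Field Games, the works \cite{TZ,YDT,CG} give upper bounds on the vanishing viscosity error in $u$ and $\rho$. We are not aware of a previous limit theorem for the fluctuations of the trajectories around a weak solution of a first order game with local coupling.

There are three obstacles. First, the recovery sequence of \cite{CN} adds a Brownian motion to each path, and the resulting upper bound is in general off by a term of order $\nu$. Second, the natural replacement is a Markov diffusion, which is built from the marginals and the velocity field alone, so that one has to prove that it converges to the given measure on paths. Third, the fluctuations should solve the linearization of $\dot X_t=v_t(X_t)$, as for smooth drifts \cite{FW}. With a local coupling, however, the velocity $v=-\nabla u$ is a priori only square integrable against a density which may vanish.

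We call a functional $E:\cP_2(\R^d)\to[0,+\infty]$ \emph{heat-semiconcave} if there is $\Lambda\ge0$ such that
\begin{equation}\label{e:hs}
E(\mu*\tau_s)\le E(\mu)+\Lambda s\Big(1+E(\mu)+\int|x|^2d\mu\Big)\qquad\text{for all }\mu\in\cP_2(\R^d),\ s\in(0,1],
\end{equation}
where $\tau_s=\mathcal N(0,sI_d)$. Convex local energies, density constraints and smooth interaction energies have this property. Our assumptions, stated in full in Section \ref{sec:hyp}, are as follows.
\begin{itemize}
\item[(\ref{h:basic})] $\rho_0$ has finite entropy and second moment, $F,G\geq 0$ are lower semicontinuous, and $\inf\cL_0<\infty$.
\item[(\ref{h:semi})] $F$ is heat-semiconcave. Either $G$ is heat-semiconcave too (\emph{free case}), or $G$ is finite only on measures of finite entropy (\emph{pinned case}).
\item[(\ref{h:stable})] $F$ and $G$ are convex; or they are semiconvex and the limit minimizer under consideration is nondegenerate.
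\item[(\ref{h:local})] $F$ is the sum of a heat-semiconcave functional and of a convex local energy $\int L(\rho)\,dx$ with $L''>0$ near $0$, for instance $L(\rho)=\rho^q$, $q>1$; or $F\equiv0$.
\end{itemize}
Set $\ell_\nu=\inf\cL_\nu$ for $\nu\ge0$, write $\ent(\rho)=\int\rho\log\rho$, and define
\[
\cL^1(Q)=\begin{cases}\frac12\big(\ent(\rho_0)+\ent(Q_1)\big)&\text{if }\cL_0(Q)=\ell_0,\\ +\infty&\text{otherwise,}\end{cases}
\qquad \ell^1=\inf\cL^1.
\]
We say that $Q^\nu$ are \emph{almost minimizers} if $\cL_\nu(Q^\nu)=\ell_\nu+o(\nu)$ as $\nu\to0$, possibly along a sequence. Exact minimizers are a particular case. Our first result is an asymptotic development in the sense of \cite{AB}.

\begin{theorem}[Lagrangian $\Gamma$-expansion]\label{th:gamma}
Suppose \ref{h:basic} and \ref{h:semi} hold. Then, for narrow convergence on $\cP(\Omega)$ and as $\nu\to0$,
\[
\textup{(i)}\quad\cL_\nu\xrightarrow{\ \Gamma\ }\cL_0,\qquad\qquad
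\textup{(ii)}\quad\frac{\cL_\nu-\ell_0}{\nu}\xrightarrow{\ \Gamma\ }\cL^1.
\]
Moreover $\ell^1$ is finite and attained, $\ell_\nu=\ell_0+\nu\ell^1+o(\nu)$, and every sequence of almost minimizers has a subsequence converging to a minimizer of $\cL^1$. Statement \textup{(i)} remains true after adding finite, nonnegative, $W_2$-continuous functionals to $F$ and $G$, provided the sums satisfy \ref{h:basic}.
\end{theorem}

The last sentence contains \cite[Theorem 1.3]{CN}, and extends it to density constraints and to planning problems with a running cost. Statement (ii) holds in the whole setting of \cite{CN} as soon as the nonlocal part of $F$ is heat-semiconcave, in particular when it vanishes. Thus the Fisher information assumption on an unknown minimizer is replaced by a condition on the data. Some condition is needed: under the hypotheses of \cite[Theorem 1.3]{CN} alone, $(\ell_\nu-\ell_0)/\nu$ may diverge (Proposition \ref{prop:sharp}).

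Our main result concerns the trajectories. As a preliminary we check in Proposition \ref{prop:apriori} and Lemma \ref{lem:centre} that, under \ref{h:basic} and \ref{h:semi}, a minimizer $Q$ of $\cL_0$ is the law of a path $X=\Psi(X_0)$ which solves $\dot X_t=v_t(X_t)$, for a Borel map $\Psi:\R^d\to\Omega$ and a Borel field $v$. We can therefore define the rescaled fluctuation
\[
\Xi^\nu(\omega)=\frac{\omega-\Psi(\omega_0)}{\sqrt\nu}.
\]

\begin{theorem}[Gaussian fluctuations]\label{th:clt}
Suppose \ref{h:basic} and \ref{h:semi} hold. Let $Q$ be a minimizer of $\cL^1$, let $Q^\nu$ be almost minimizers, and suppose \ref{h:stable} holds. Let $T=1$ in the free case, and let $T\in(0,1)$ be arbitrary in the pinned case.
\begin{enumerate}
\item[\textup{(i)}] We have $Q^\nu\to Q$ narrowly, and
\[
\lim_{R\to\infty}\limsup_{\nu\to0}\,Q^\nu\Big(\sup_{t\le T}|\Xi^\nu_t|>R\Big)=0 .
\]
\item[\textup{(ii)}] Suppose also \ref{h:local} holds. Then for a.e.\ $t$ the field $v_t$ is approximately differentiable $Q_t$-a.e., and $\int_0^T t\int|\nabla v_t|^2\,dQ_t\,dt<\infty$. The law of $(\omega_0,\Xi^\nu)$ under $Q^\nu$ converges narrowly on $\R^d\times C([0,T];\R^d)$ to the law of $(X_0,\xi)$, where
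\begin{equation}\label{e:xi}
\boxed{\ \xi_t=\int_0^t\nabla v_s(X_s)\,\xi_s\,ds+W_t\ }
\end{equation}
Here $X\sim Q$, $W$ is an independent Brownian motion, and $\xi$ is the unique solution with $\xi-W\in H^1(0,T)$. Given $X_0$, it is a centred Gaussian process.
\end{enumerate}
\end{theorem}

No smoothness, positivity or boundedness of the equilibrium is assumed. As an illustration, if $F=0$ and the Brenier potential $\varphi$ from $\rho_0$ to $Q_1$ is smooth, the conditional covariance of $\xi_t$ is $t\big((1-t)I_d+t\nabla^2\varphi(X_0)\big)$. As $t\to1$ this is the Gaussian profile of \cite{Pal}.

Let us describe the proofs and the origin of their ingredients. We regularize the marginals of a minimizer by the heat flow, for a time which grows like $\nu t$ and is then frozen at $\nu\delta$. Such competitors, and the entropy estimates they yield, come from Baradat and Monsaingeon \cite{BM} and from \cite{MTV}; see also \cite{LS}. We keep the defect in Jensen's inequality that is usually discarded in this computation. It controls the oscillation of $v$ at each single scale (Lemma \ref{lem:twopoint}).

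Our recovery sequence equals $X+\sqrt\nu W$ up to time $\delta$ and then follows a diffusion with the regularized marginals. For smooth Wasserstein geodesics and without regularization, this diffusion is the noisy McCann interpolation of Mulcahy and Pal \cite{MP}. A dyadic version of the logarithmic estimate of Crippa and De Lellis \cite{CDL}, which needs no maximal function, keeps it within $O(\sqrt\nu)$ of $X$.

For Theorem \ref{th:clt} we deduce the differentiability of $v$ from difference quotient bounds, in the spirit of \cite{BBM} and of the Sobolev estimates of \cite{PS,GM}. We then linearize in measure, an idea which for Sobolev flows goes back to \cite{LBL}. Finally, strict convexity of the entropy shows that all almost minimizers are close in total variation to the recovery sequence. A comparison of this kind is used in \cite{MP} for fixed marginals.

Section \ref{sec:pre} gathers the tools and the hypotheses. Section \ref{sec:eul} contains the Eulerian estimates. Theorem \ref{th:gamma} is proved in Section \ref{sec:lagr}, which ends with the examples, and Theorem \ref{th:clt} is proved in Section \ref{sec:clt}.

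\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Absolutely continuous measures are identified with their densities. The entropy $\ent(\mu)$ and the Fisher information $I(\mu)=4\int|\nabla\sqrt\mu|^2$ are $+\infty$ if $\mu$ has no density. We write $\|v\|_\mu$ for the norm of $L^2(\mu;\R^d)$ and $|A|$ for the Frobenius norm of a matrix. The space $\Omega$ carries the uniform norm. On $\R^d$ and on $\Omega$, $W_2$ is the quadratic Wasserstein distance and $W_N$ is the transport distance for the cost $\min\{1,\mathrm{dist}\}$, which metrizes narrow convergence. We set $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$, so that Pinsker's inequality reads $H(P|P')\ge2\|P-P'\|_{TV}^2$. Constants $C_\delta$ may change from line to line and depend on $\delta$, on the data and on the fixed minimizer, but not on $\nu$.

Let $\rho$ be a probability density. We say that $v$ is \emph{approximately differentiable} $\rho$-a.e.\ if for every $\eta>0$ there is $\phi\in C^1_c(\R^d;\R^d)$ with $\rho(\{v\ne\phi\})<\eta$. By Whitney's theorem this agrees with the usual notion. The matrix $\nabla v$ is defined $\rho$-a.e.\ by $\nabla v=\nabla\phi$ a.e.\ on $\{v=\phi\}$. Sobolev and Lipschitz functions have this property \cite[Section 6.6]{EG}. Since $\nabla v$ is the limit in measure of the difference quotients of $v$, it can be chosen jointly measurable when $v$ and $\rho$ depend measurably on time.

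\subsection{Curves of measures and the heat flow}
We use the following standard facts, see \cite[Chapters 8--11]{AGS}. On $\cP_2(\R^d)$ one has $\ent(\mu)\ge-\pi\int|x|^2d\mu$, and $\ent$ is lower semicontinuous along narrowly convergent sequences with bounded second moments. For $\mu,\mu'\in\cP_2(\R^d)$ and $s>0$,
\begin{equation}\label{e:heat}
W_2^2(\mu*\tau_s,\mu)\le sd,\qquad I(\mu*\tau_s)\le\frac ds,\qquad \ent(\mu*\tau_s)\le\ent(\mu')+\frac{W_2^2(\mu,\mu')}{s}.
\end{equation}
The function $s\mapsto I(\mu*\tau_s)$ is nonincreasing and $\frac{d}{ds}\ent(\mu*\tau_s)=-\frac12I(\mu*\tau_s)$. Hence
\begin{equation}\label{e:smallI}
\ent(\mu)<\infty\quad\Longrightarrow\quad sI(\mu*\tau_s)\le2\big(\ent(\mu)-\ent(\mu*\tau_s)\big)\xrightarrow[s\to0]{}0 .
\end{equation}

Let $(\mu_t)_{t\in[a,b]}\subset\cP_2(\R^d)$ be a narrowly continuous solution of $\partial_t\mu+\dive(\mu w)=0$ with $\int_a^b\|w_t\|^2_{\mu_t}dt<\infty$. By the \emph{superposition principle} \cite[Theorem 8.2.1]{AGS}, the $\mu_t$ are the marginals of a measure $P$ on integral curves of $w$. For $[a,b]=[0,1]$ this gives $\cK(P)=\frac12\int_0^1\|w_t\|_{\mu_t}^2dt$. If also $\int_a^bI(\mu_t)\,dt<\infty$, then $\ent(\mu_t)$ is absolutely continuous with derivative $\int w_t\cdot\nabla\mu_t$. So, for $c\in\R$,
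\begin{equation}\label{e:chain}
\frac12\int_a^b\Big\|w_t+\frac c2\nabla\log\mu_t\Big\|_{\mu_t}^2dt=\int_a^b\Big(\frac12\|w_t\|_{\mu_t}^2+\frac{c^2}8I(\mu_t)\Big)dt+\frac c2\big(\ent(\mu_b)-\ent(\mu_a)\big).
\end{equation}

We also need the stochastic superposition principle \cite[Theorem 2.5]{Tr}. If a narrowly continuous curve of probability measures solves $\partial_t\mu+\dive(\mu b)=\frac\nu2\Delta\mu$ with $\iint|b_t|\,d\mu_t\,dt<\infty$, then $dZ_t=b_t(Z_t)\,dt+\sqrt\nu\,dW_t$ has a weak solution with $Z_t\sim\mu_t$ for all $t$.

\subsection{Relative entropy}
Let $R^{\nu,x}$ be the law of $x+\sqrt\nu W$ and $R^\nu=\int R^{\nu,x}dx$. For $Q_0\in\cP_2(\R^d)$ one has
\[
H(Q|R^\nu)=\ent(Q_0)+H\Big(Q\,\Big|\int R^{\nu,x}dQ_0(x)\Big).
\]
This quantity is convex in $Q$. It is invariant under time reversal when also $Q_1\in\cP_2(\R^d)$, because $R^\nu$ is. We use F\"ollmer's theorem \cite{Fo} in the following form, see also \cite{Le}. Suppose that $Z_t=Z_0+\int_0^t\alpha_s\,ds+\sqrt\nu W_t$ on some filtered probability space, where $W$ is a Brownian motion, $Z$ is adapted, $\alpha$ is progressively measurable and $Z_0\in L^2$. Then $Q=\law(Z)$ satisfies
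\begin{equation}\label{e:follmer}
\nu H(Q|R^\nu)\le\nu\ent(Q_0)+\frac12\E\int_0^1|\alpha_t|^2dt .
\end{equation}
Conversely, every $Q$ with $Q_0\in\cP_2(\R^d)$ and $H(Q|R^\nu)<\infty$ has such a representation with equality in \eqref{e:follmer}.

\subsection{Hypotheses and functionals}\label{sec:hyp}
The functionals \eqref{e:L} are $+\infty$ unless $Q_0=\rho_0$ and their first term is finite. In that case $t\mapsto Q_t$ is continuous in $\cP_2(\R^d)$, so $\cC(Q)$ is well defined. We also write $\cC(\mu)$ for a curve of marginals $\mu$.

\begin{hypothesis}[Data]\label{h:basic}
We have $\rho_0\in\cP_2(\R^d)$ and $\ent(\rho_0)<\infty$. The functionals $F,G:\cP_2(\R^d)\to[0,+\infty]$ are lower semicontinuous along narrowly convergent sequences with bounded second moments, and $\ell_0<\infty$.
\end{hypothesis}

\begin{hypothesis}[Semiconcavity]\label{h:semi}
$F$ satisfies \eqref{e:hs}. Moreover, either $G$ satisfies \eqref{e:hs} (free case), or $G(\mu)<\infty$ implies $\ent(\mu)<\infty$ (pinned case). When both alternatives hold, either may be used.
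\end{hypothesis}

The following functionals are heat-semiconcave.
\begin{itemize}
\item Local energies $\int L(\mu)\,dx$, set to $+\infty$ if $\mu$ has no density, where $L:[0,\infty)\to[0,+\infty]$ is convex, lower semicontinuous and superlinear, with $L(0)=0$. Here $\Lambda=0$ by Jensen's inequality. This includes the constraint $\mu\le1$.
\item $\int V\,d\mu$ and $\iint V(x-y)\,d\mu\,d\mu$, for $0\le V\in C^2$ with $\Delta V$ bounded above, by It\^o's formula and Fatou's lemma.
\item $W_2^2(\cdot,\eta)$ for a fixed $\eta\in\cP_2(\R^d)$, by adding an independent Gaussian to an optimal coupling.
\item Finite sums and finite minima of heat-semiconcave functionals.
\end{itemize}
A prescribed terminal marginal of finite entropy falls in the pinned case, as does every terminal cost allowed by the hypotheses of \cite{CN}. The last two hypotheses are used only for Theorem \ref{th:clt}.

\begin{hypothesis}[Stability]\label{h:stable}
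There is $\lambda\ge0$ such that, for $E=F$ and $E=G$,
\[
E\Big(\frac{\mu+\mu'}2\Big)\le\frac{E(\mu)+E(\mu')}2+\lambda W_2^2(\mu,\mu')\qquad\text{for all }\mu,\mu'\in\cP_2(\R^d).
\]
If $\lambda=0$, which is the convex (Lasry--Lions monotone) case, nothing else is required. If $\lambda>0$, we assume that $Q^\nu\to Q$ narrowly and that $Q$ is nondegenerate: for some $c>0$,
\[
\cL_0(P)\ge\ell_0+c\sup_tW_2^2(P_t,Q_t)\qquad\text{whenever }\cL_0(P)<\infty\text{ and }\sup_tW_N(P_t,Q_t)\le c .
\]
\end{hypothesis}

\begin{hypothesis}[Local coupling]\label{h:local}
Either $F\equiv0$, or $F=F_1+F_2$, where $F_2$ is heat-semiconcave and $F_1(\mu)=\int L(\mu)\,dx$ is a local energy as above, with $L\in C^2(0,p_0)$ and $L''>0$ on $(0,p_0)$ for some $p_0>0$.
\end{hypothesis}

\section{Eulerian estimates}\label{sec:eul}

\subsection{The Jensen defect}
Let $\rho\in\cP_2(\R^d)$ and $v\in L^2(\rho;\R^d)$. For $s>0$ set
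\[
\rho^s=\rho*\tau_s,\qquad v^s=\frac{(v\rho)*\tau_s}{\rho^s},\qquad D(s)=\|v\|_\rho^2-\|v^s\|_{\rho^s}^2,
\]
and let $\rho^0=\rho$, $v^0=v$, $D(0)=0$. If $(Y_s)_{s\ge0}$ is a Brownian motion with $Y_0\sim\rho$, then $v^s(Y_s)=\E[v(Y_0)\mid Y_{s'},\,s'\ge s]$. Therefore
\begin{equation}\label{e:mart}
\E|v^s(Y_s)-v^{s'}(Y_{s'})|^2=D(s')-D(s),\qquad 0\le s\le s'.
\end{equation}
In particular $D$ is nonnegative and nondecreasing. It is essential that the next two lemmas hold for arbitrary couplings.

\begin{lemma}\label{lem:twopoint}
Let $r>0$, $0\le s\le r^2$, and let $(X,Z)$ be any coupling of $\rho$ and $\rho^s$. Then, with $C_d$ depending only on $d$,
\[
\E\big[|v^s(Z)-v(X)|^2\one_{|Z-X|\le r}\big]\le C_d\,D(s+r^2).
\]
\end{lemma}
\begin{proof}
Let $s'=s+r^2$ and
\[
g(x)=\int|v(x)-v^{s'}(y)|^2\tau_{s'}(y-x)\,dy,\qquad \tilde g(z)=\int|v^s(z)-v^{s'}(y)|^2\tau_{r^2}(y-z)\,dy .
\]
By \eqref{e:mart}, $\int g\,d\rho=D(s')$ and $\int\tilde g\,d\rho^s\le D(s')$. If $|z-x|\le r$, both kernels are at least $c_dr^{-d}$ on the ball $B_r(x)$. Averaging the triangle inequality over $y\in B_r(x)$ gives $|v^s(z)-v(x)|^2\le C_d(g(x)+\tilde g(z))$. Take expectations.
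\end{proof}

\begin{lemma}\label{lem:lin}
Suppose $\rho$ is a density and $v$ is approximately differentiable $\rho$-a.e. Let $s\to0$ along a sequence on which $D(s)/s$ is bounded, and for each $s$ let $(X,Z)$ be any coupling of $\rho$ and $\rho^s$. Then, for every $R>0$,
\begin{equation}\label{e:lin}
\frac{|v^s(Z)-v(X)-\nabla v(X)(Z-X)|}{\sqrt s}\,\one_{|Z-X|\le R\sqrt s}\longrightarrow0\quad\text{in probability.}
\end{equation}
Moreover $\int|\nabla v|^2d\rho\le\liminf_{s\to0}D(s)/s$.
\end{lemma}
\begin{proof}
Say $D(s)\le Ks$. Fix $\eta>0$ and $\phi\in C_c^1$ such that $B=\{v=\phi,\ \nabla v=\nabla\phi\}$ satisfies $\rho(B^c)<\eta$. Set $c_s=(v^s-\phi)/\sqrt s$. Let $N$ be a standard Gaussian vector independent of $X$, and put $Y=X+\sqrt sN$ and $U=(v^s(Y)-v(X))/\sqrt s$. Then $\E[U|Y]=0$ and $\E|U|^2\le K$. On $\{X\in B\}$ we have $U=c_s(Y)+\nabla\phi(Y)N+o(1)$, where $o(1)$ tends to $0$ in $L^1$. Conditioning on $Y$,
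\[
c_s(Y)\,\Pb(X\in B|Y)=-\E[U\one_{X\notin B}|Y]-\nabla\phi(Y)\,\E[N\one_{X\in B}|Y]+o(1).
\]
The $L^1$ norm of $\E[N\one_{X\in B}|Y]$ equals $\|(\rho\one_B)*\sqrt s\,\nabla\tau_s\|_{L^1}$. It tends to $0$, because these convolution operators are uniformly bounded on $L^1$ and tend to $0$ on $C_c^1$. Hence $\limsup\E[|c_s(Y)|\one_{X\in B}]\le\sqrt{K\eta}$. As $Z$ and $Y$ have the same law,
\[
\limsup\E\min\{1,|c_s(Z)|\}\le\eta+\sqrt{K\eta}.
\]
On $\{X\in B\}$ the quantity in \eqref{e:lin} is at most $|c_s(Z)|+o(1)$, uniformly, since $\phi\in C^1_c$. Letting $\eta\to0$ proves \eqref{e:lin}.

For the last claim we may assume that the liminf is finite, and take a sequence which realizes it. Applying \eqref{e:lin} to $(X,Y)$ for every $R$ gives $U\to\nabla v(X)N$ in probability. Fatou's lemma concludes, since $\E|U|^2=D(s)/s$.
\end{proof}

\subsection{Regularization of curves}\label{sec:reg}
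The two cases of \ref{h:semi} are treated together by setting
\[
\kappa=0,\quad h(t)=t\quad\text{(free case)},\qquad\qquad \kappa=1,\quad h(t)=\min\{t,1-t\}\quad\text{(pinned case)}.
\]
Terms multiplied by $\kappa$ are omitted when $\kappa=0$. Let $\bar\delta=\max h$. For $\nu\in(0,1]$ and $\delta\in(0,\bar\delta]$ we put
\[
\theta_t=\nu\min\{h(t),\delta\},\qquad J=\{h\ge\delta\}=[\delta,1-\kappa\delta].
\]

Let $Q\in\cP(\Omega)$ satisfy $\cK(Q)<\infty$, and write $\rho_t=Q_t$. In this subsection $Q_0$ may be any measure of $\cP_2(\R^d)$ with finite entropy. If $\kappa=1$ we also assume $\ent(\rho_1)<\infty$. Let $X\sim Q$ and let $v_t(x)$ be a Borel version of $\E[\dot X_t|X_t=x]$. Then $\partial_t\rho+\dive(\rho v)=0$ and $\|v_t\|^2_{\rho_t}\le\E|\dot X_t|^2$. Denote by $D_t$ the Jensen defect of $(\rho_t,v_t)$, and define
\[
\mu_t=\rho_t*\tau_{\theta_t},\qquad\hat v_t=v_t^{\theta_t},\qquad w_t=\hat v_t-\frac{\dot\theta_t}2\nabla\log\mu_t,\qquad b_t=w_t+\frac\nu2\nabla\log\mu_t .
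\]
Convolving the continuity equation gives $\partial_t\mu+\dive(\mu\hat v)=\frac12\dot\theta\Delta\mu$, that is
\begin{equation}\label{e:pde}
\partial_t\mu+\dive(\mu w)=0,\qquad\partial_t\mu+\dive(\mu b)=\frac\nu2\Delta\mu .
\end{equation}
Note that $\mu_0=\rho_0$, that $\mu_1=\rho_1$ if $\kappa=1$, and that $b=\hat v$ on $(0,\delta)$. Finally, let
\[
S_{\nu,\delta}=\frac12\big(\ent(\rho_0)-\ent(\mu_\delta)\big)+\frac\kappa2\big(\ent(\rho_1)-\ent(\mu_{1-\delta})\big).
\]
The entropy decreases along the heat flow and is lower semicontinuous, so
\begin{equation}\label{e:S}
S_{\nu,\delta}\le S_{1,\delta}<\infty,\qquad\limsup_{\delta\to0}S_{1,\delta}\le0 .
\end{equation}
The following computation is a variant of \cite[Lemma 4.1]{BM}.

\begin{lemma}\label{lem:energy}
We have
\begin{align}
\frac12\int_0^1\|w_t\|_{\mu_t}^2dt+\frac{\nu^2}8\int_{[0,1]\setminus J}I(\mu_t)\,dt&=\frac12\int_0^1\|\hat v_t\|_{\mu_t}^2dt+\nu S_{\nu,\delta},\label{e:w}\\
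\frac12\int_0^1\big(\|b_t\|_{\mu_t}^2-\|\hat v_t\|_{\mu_t}^2\big)dt&=\frac\nu2\big(\ent(\mu_1)-\ent(\rho_0)\big)+\nu S_{\nu,\delta}+\frac{\nu^2}8\int_JI(\mu_t)\,dt.\label{e:b}
\end{align}
\end{lemma}
\begin{proof}
For $0<a<\delta$ the Fisher information of $\mu_t$ is bounded on $[a,\delta]$. We apply \eqref{e:chain} there with $c=\nu$, for which $w+\frac c2\nabla\log\mu=\hat v$. By \eqref{e:heat},
\[
\ent(\mu_a)\le\ent(\rho_0)+\frac{W_2^2(\rho_a,\rho_0)}{\nu a}\le\ent(\rho_0)+\frac1\nu\E\int_0^a|\dot X_t|^2dt .
\]
Together with lower semicontinuity this gives $\ent(\mu_a)\to\ent(\rho_0)$ as $a\to0$. By monotone convergence the identity \eqref{e:chain} thus holds on $[0,\delta]$, with finite terms. If $\kappa=1$, the same argument applies on $[1-\delta,1]$ with $c=-\nu$. On $J$ we have $w=\hat v$. Summing gives \eqref{e:w}. In particular $\int_0^1I(\mu_t)\,dt<\infty$, and \eqref{e:b} follows from \eqref{e:w} and from \eqref{e:chain} on $[0,1]$ with $c=\nu$.
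\end{proof}

\subsection{Estimates for minimizers}
Suppose \ref{h:basic} and \ref{h:semi} hold and let $Q$ be a minimizer of $\cL_0$. Section \ref{sec:reg} applies to $Q$. By \eqref{e:hs} there is $\Lambda'\geq0$, independent of $\nu$ and $\delta$, such that
\begin{equation}\label{e:cost}
\cC(\mu)\le\cC(\rho)+\Lambda'\nu\delta .
\end{equation}
We set $\eps(\delta)=S_{1,\delta}+\Lambda'\delta$.

\begin{proposition}\label{prop:apriori}
Almost surely $\dot X_t=v_t(X_t)$ for a.e.\ $t$, and $\ent(\rho_t)<\infty$ for all $t\in[0,1]$. We have $0\le\eps(\delta)\to0$ as $\delta\to0$, and
\begin{gather}
\int_0^1D_t(\theta_t)\,dt\le2\nu\,\eps(\delta),\label{e:D1}\\
\int_JD_t(s)\,dt\le C_\delta\,s\quad\text{for }0<s\le\delta,\label{e:D2}\\
\lim_{\nu\to0}\ \nu\int_JI(\mu_t)\,dt=0\quad\text{for fixed }\delta.\label{e:I}
\end{gather}
\end{proposition}
\begin{proof}
The superposition principle for $(\rho,v)$ and minimality give $\cK(Q)\le\frac12\int_0^1\|v_t\|_{\rho_t}^2dt$. This forces $\dot X_t=v_t(X_t)$. Next we use the superposition principle for $(\mu,w)$. It gives $\cK(Q)+\cC(\rho)\le\frac12\int_0^1\|w_t\|_{\mu_t}^2dt+\cC(\mu)$. By \eqref{e:w} and the definition of $D_t$,
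\begin{equation}\label{e:key}
\frac12\int_0^1D_t(\theta_t)\,dt+\cC(\rho)-\cC(\mu)\le\nu S_{\nu,\delta}.
\end{equation}
With \eqref{e:S} and \eqref{e:cost}, this proves \eqref{e:D1} and the claims on $\eps$. To get \eqref{e:D2}, apply \eqref{e:D1} with the parameters $(s/\delta,\bar\delta)$ in place of $(\nu,\delta)$, and use that $D_t$ is nondecreasing and that $sh(t)/\delta\ge s$ on $J$.

Inequality \eqref{e:key} also gives $S_{\nu,\delta}\ge-\Lambda'\delta$. Letting $\nu\to0$,
\[
\ent(\rho_\delta)+\kappa\ent(\rho_{1-\delta})\le\ent(\rho_0)+\kappa\ent(\rho_1)+2\Lambda'\delta\qquad\text{for all }\delta\in(0,\bar\delta].
\]
So every $\rho_t$ has finite entropy. Then \eqref{e:I} follows from \eqref{e:smallI} by dominated convergence, since $\nu I(\mu_t)\le d/\delta$ on $J$.
\end{proof}

\begin{proposition}\label{prop:diff}
Suppose also \ref{h:local} holds. Then for a.e.\ $t$ the field $v_t$ is approximately differentiable $\rho_t$-a.e., and
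\begin{equation}\label{e:gradv}
\int_0^1h(t)\int|\nabla v_t|^2\,d\rho_t\,dt\le2\eps(\bar\delta).
\end{equation}
\end{proposition}
\begin{proof}
Once differentiability is known, \eqref{e:gradv} follows from Lemma \ref{lem:lin}, Fatou's lemma and \eqref{e:D1} with $\delta=\bar\delta$.

If $F\equiv0$, then $Q$ is concentrated on segments whose endpoints form an optimal plan. By monotonicity, any two of them satisfy $|\omega_t-\omega'_t|^2\ge(1-t)^2|\omega_0-\omega_0'|^2+t^2|\omega_1-\omega_1'|^2$. Hence for a.e.\ $t$ the field $v_t$ agrees $\rho_t$-a.e.\ with a Lipschitz function.

Now let $F=F_1+F_2$ and set $M_t(s)=F_1(\rho_t)-F_1(\rho_t*\tau_s)\ge0$. By \eqref{e:key} with $\delta=\bar\delta$ and by \eqref{e:hs} for $F_2$ (and for $G$ in the free case), $\int_0^1(D_t+M_t)(\nu h(t))\,dt\le C\nu$. By Fatou's lemma, for a.e.\ $t$,
\begin{equation}\label{e:goodt}
F_1(\rho_t)<\infty,\qquad\liminf_{s\to0}\frac{D_t(s)+M_t(s)}s<\infty .
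\end{equation}
Fix such a $t$ and drop it from the notation. For $p\in(0,p_0)$ let $\chi(z)=\min\{1,(2z/p-1)_+\}$ and $\Phi(z)=\int_0^z\chi$. The function $L-c\Phi$ is convex for some $c>0$, so Jensen's inequality gives $\int(\Phi(\rho)-\Phi(\rho^s))\le M(s)/c$. Since $\chi$ is nondecreasing and $2/p$-Lipschitz,
\[
\Phi(z)-\Phi(z')-\chi(z')(z-z')\ge\frac p4|\chi(z)-\chi(z')|^2 .
\]
Take $z=\rho(x)$, $z'=\rho^s(y)$ and integrate against $\tau_s(y-x)\,dx\,dy$. The linear term vanishes, and we obtain
\[
\iint|\chi(\rho(x))-\chi(\rho^s(y))|^2\tau_s(y-x)\,dx\,dy\le C_pM(s).
\]
Let $f=\chi(\rho)\arctan v$ and $f_s=\chi(\rho^s)\arctan v^s$, with $\arctan$ applied to each component. As $\chi(z)^2\le2z/p$, we have $f\in L^2(\R^d)$, and the last bound and \eqref{e:mart} give
\[
\iint|f(x)-f_s(y)|^2\tau_s(y-x)\,dx\,dy\le C_p\big(M(s)+D(s)\big).
\]
The left side does not increase if $f_s$ is replaced by $f*\tau_s$. It then equals $\|f\|_{L^2}^2-\|f*\tau_s\|_{L^2}^2=\int(1-e^{-s|k|^2})|\hat f(k)|^2dk$, for the unitary Fourier transform. By \eqref{e:goodt} and Fatou's lemma, $f\in H^1(\R^d)$. Since $v=\tan f$ on $\{\rho\ge p\}$ and $p$ is arbitrarily small, $v$ is approximately differentiable $\rho$-a.e.
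\end{proof}

\section{Lagrangian expansion}\label{sec:lagr}
This section proves Theorem \ref{th:gamma}. The lower bounds are in Proposition \ref{prop:lower}, and the upper bounds are in Propositions \ref{prop:upper0} and \ref{prop:upper1}.

\subsection{Lower bound and compactness}
The first lemma is classical. Its second part is a form of the Eulerian representation of \cite{BCDN}.

\begin{lemma}\label{lem:lower}
Let $Q_0\in\cP_2(\R^d)$ and $H(Q|R^\nu)<\infty$.
\begin{enumerate}
\item[\textup{(a)}] There is $P'$ with $P'_0=Q_0$, $W_2^2(P',Q)\le4d\nu$ and $\cK(P')=\nu H(Q|R^\nu)-\nu\ent(Q_0)$.
\item[\textup{(b)}] There are $P$ with $P_t=Q_t$ for all $t$, and a field $u$ with $\dive(Q_tu_t)=\frac\nu2\Delta Q_t$ for a.e.\ $t$, such that
\[
\nu H(Q|R^\nu)\ge\cK(P)+\frac\nu2\big(\ent(Q_0)+\ent(Q_1)\big)+\frac12\int_0^1\|u_t\|^2_{Q_t}dt .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take a representation with equality in \eqref{e:follmer}. For (a), let $P'=\law(Z-\sqrt\nu W)$ and use Doob's inequality. In particular $Q_1\in\cP_2(\R^d)$.

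For (b), let $b^+_t(x)=\E[\alpha_t|Z_t=x]$. Define $b^-_{1-t}$ in the same way from the time reversal of $Q$. By It\^o's formula and Jensen's inequality,
\[
\pm\partial_tQ_t+\dive(Q_tb_t^\pm)=\frac\nu2\Delta Q_t,
\]
\[
\nu H(Q|R^\nu)\ge\frac\nu2\big(\ent(Q_0)+\ent(Q_1)\big)+\frac14\int_0^1\big(\|b_t^+\|_{Q_t}^2+\|b_t^-\|_{Q_t}^2\big)dt .
\]
Set $u=(b^++b^-)/2$, and obtain $P$ by superposition from the velocity $(b^+-b^-)/2$. The parallelogram identity concludes.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose \ref{h:basic} holds and let $\nu_n\to0$. If $\sup_n\cL_{\nu_n}(Q^n)<\infty$, then $(Q^n)$ is narrowly precompact. If $Q^n\to Q$ narrowly, then
\[
\liminf_n\cL_{\nu_n}(Q^n)\ge\cL_0(Q),\qquad\liminf_n\frac{\cL_{\nu_n}(Q^n)-\ell_0}{\nu_n}\ge\cL^1(Q).
\]
Moreover $\cL_0$ has a minimizer.
\end{proposition}
\begin{proof}
The functional $\cK$ is narrowly lower semicontinuous. Measures with a fixed initial law in $\cP_2(\R^d)$ and bounded $\cK$ form a tight set, by the Ascoli--Arzel\`a theorem, and their marginals have bounded second moments. By Fatou's lemma, $\cC$ is lower semicontinuous under such moment bounds. This gives a minimizer of $\cL_0$. With Lemma \ref{lem:lower}(a) it also gives precompactness, a bound on the second moments of the $Q^n_t$, and the first inequality.

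If $Q$ does not minimize $\cL_0$, the second inequality follows from the first. Otherwise we may assume that $\cL_{\nu_n}(Q^n)$ is bounded above. By Lemma \ref{lem:lower}(b), there is $P^n$ with the same marginals as $Q^n$ such that
\begin{equation}\label{e:lower}
\cL_{\nu_n}(Q^n)\ge\cL_0(P^n)+\frac{\nu_n}2\big(\ent(\rho_0)+\ent(Q^n_1)\big).
\end{equation}
We conclude since $\cL_0(P^n)\ge\ell_0$ and $\liminf_n\ent(Q^n_1)\ge\ent(Q_1)$.
\end{proof}

\subsection{Upper bound}
Let $Q$ be as in Section \ref{sec:reg}. We construct a process $Z$ with marginals $\mu_t$. Take $X\sim Q$ and an independent Brownian motion $(W_t)_{t\le\delta}$, and set
\[
Z_t=X_t+\sqrt\nu\,W_t\qquad\text{for }t\in[0,\delta].
\]
By \eqref{e:pde}, \eqref{e:b} and the stochastic superposition principle, the equation
\begin{equation}\label{e:sde}
dZ_t=b_t(Z_t)\,dt+\sqrt\nu\,dW_t\qquad\text{for }t\in[\delta,1]
\end{equation}
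has a weak solution with marginals $\mu_t$. Disintegrate its law with respect to the position at time $\delta$. Given $(X,(W_t)_{t\le\delta})$, continue $Z$ according to this kernel evaluated at $Z_\delta\sim\mu_\delta$, and extend $W$ to $[0,1]$ through \eqref{e:sde}. Then $W$ is a Brownian motion for the filtration generated by the whole path $X$ and by $(Z_s)_{s\le t}$. In particular $W$ is independent of $X$. We set
\[
Q^{\nu,\delta}=\law(Z).
\]
The drift $\alpha_t$ of $Z$ is $\dot X_t$ before $\delta$ and $b_t(Z_t)$ afterwards. Since $b=\hat v$ on $(0,\delta)$ and $\|\hat v_t\|^2_{\mu_t}\le\E|\dot X_t|^2$, we have $\E|\alpha_t|^2\le\E|\dot X_t|^2+\|b_t\|_{\mu_t}^2-\|\hat v_t\|_{\mu_t}^2$ for a.e.\ $t$. Thus \eqref{e:follmer} and \eqref{e:b} give
\begin{equation}\label{e:upper}
\begin{aligned}
\nu H(Q^{\nu,\delta}|R^\nu)&\le\nu\ent(\rho_0)+\frac12\E\int_0^1|\alpha_t|^2dt\\
&\le\cK(Q)+\frac\nu2\big(\ent(\rho_0)+\ent(\mu_1)\big)+\nu S_{\nu,\delta}+\frac{\nu^2}8\int_JI(\mu_t)\,dt .
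\end{aligned}
\end{equation}

\begin{proposition}\label{prop:upper0}
Suppose \ref{h:basic} holds, and \ref{h:semi} holds up to the addition of $W_2$-continuous terms as in Theorem \ref{th:gamma}. For every $Q$ with $\cL_0(Q)<\infty$ there are $\tilde Q^\nu\to Q$ with $\limsup_\nu\cL_\nu(\tilde Q^\nu)\le\cL_0(Q)$.
\end{proposition}
\begin{proof}
Take $\delta=\bar\delta$. Then $\limsup_\nu\cC(\mu)\le\cC(\rho)$. For the heat-semiconcave terms this follows from \eqref{e:hs}. For the continuous terms it follows from $\sup_tW_2(\mu_t,\rho_t)\to0$ and from the compactness of $\{\rho_t\}_{t\in[0,1]}$ in $\cP_2(\R^d)$. In the free case $\law(X+\sqrt\nu W)$ is therefore a recovery sequence, by \eqref{e:follmer}.

In the pinned case, fix $\eta>0$ and a finite Borel partition $B_0,\dots,B_m$ of $\Omega$, such that $Q(B_0)\le\eta$ and each $B_i$ with $i\ge1$ lies in a closed ball of radius $\eta$. Discard the null sets and let $Q^i=Q(\cdot|B_i)$. As $Q^i\le Q/Q(B_i)$, this measure has finite kinetic energy, and its end marginals have finite entropy and second moment. Set $\tilde Q^\nu=\sum_iQ(B_i)\,(Q^i)^{\nu,1/2}$. Its marginals are the $\mu_t$. By \eqref{e:upper}, where $J$ is now a point, by \eqref{e:S} and by convexity, $\nu H(\tilde Q^\nu|R^\nu)\le\cK(Q)+O(\nu)$.

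By Lemma \ref{lem:lower}(a), $(Q^i)^{\nu,1/2}$ is precompact as $\nu\to0$. Its cluster points have the same time marginals as $Q^i$. For $i\geq1$ they are thus concentrated on the same closed ball, as one sees by considering rational times. Hence $\limsup_\nu W_N(\tilde Q^\nu,Q)\le3\eta$, and a diagonal argument concludes.
\end{proof}

For minimizers, the process $Z$ follows $X$ without any partition, and at the right scale. Set
\[
\xi^{\nu,\delta}=\frac{Z-X}{\sqrt\nu}.
\]

\begin{proposition}\label{prop:tight}
Suppose \ref{h:basic} and \ref{h:semi} hold and let $Q$ minimize $\cL_0$. For fixed $\delta$,
\[
\lim_{R\to\infty}\limsup_{\nu\to0}\,\Pb\Big(\sup_{t\le1-\kappa\delta}|\xi_t^{\nu,\delta}|>R\Big)=0 .
\]
\end{proposition}
\begin{proof}
On $[0,\delta]$ we have $\xi^{\nu,\delta}=W$. For $t\in J$, since $\dot X_t=v_t(X_t)$,
\begin{equation}\label{e:dec}
\xi^{\nu,\delta}_t=\int_\delta^t\beta_s\,ds+n_t,\qquad\beta_t=\frac{\hat v_t(Z_t)-v_t(X_t)}{\sqrt\nu},\qquad n_t=W_t+\frac{\sqrt\nu}2\int_\delta^t\nabla\log\mu_s(Z_s)\,ds .
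\end{equation}
By \eqref{e:I},
\begin{equation}\label{e:n}
\E\sup_{t\in J}|n_t-W_t|^2\le\frac\nu4\int_JI(\mu_t)\,dt\longrightarrow0 .
\end{equation}
Lemma \ref{lem:twopoint} with $s=\nu\delta$ and $r=R\sqrt\nu$, together with \eqref{e:D2}, gives
\begin{equation}\label{e:beta}
\E\int_J|\beta_t|^2\one_{|\xi^{\nu,\delta}_t|\le R}\,dt\le C_\delta R^2\qquad\text{if }R\ge1\text{ and }2R^2\nu\le\delta .
\end{equation}
Fix $a\ge1$ and an integer $K\geq1$, and let $z_t=a+|\int_\delta^t\beta_s\,ds|$. Let $B$ be the event that $\sup_J|n|\le a$ and $\sup_Jz\ge2^Ka$. On $B$ we have $|\xi^{\nu,\delta}_t|\le z_t$ for $t\in J$. Denote by $\sigma$ the first time at which $z=2^Ka$. We use the Cauchy--Schwarz inequality and split the times according to $2^{k-1}a\le z_t<2^ka$. This gives, on $B$,
\[
(K\log2)^2\le\Big(\int_\delta^\sigma\frac{|\beta_t|}{z_t}dt\Big)^2\le\int_\delta^\sigma\frac{|\beta_t|^2}{z_t^2}dt\le\sum_{k=1}^K\frac4{(2^ka)^2}\int_J|\beta_t|^2\one_{|\xi^{\nu,\delta}_t|\le2^ka}\,dt .
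\]
For small $\nu$, the expectation of the right side is at most $4KC_\delta$ by \eqref{e:beta}. So $\Pb(B)\le C_\delta/K$, and by \eqref{e:n}
\[
\limsup_{\nu\to0}\Pb\Big(\sup_J|\xi^{\nu,\delta}|>2^Ka\Big)\le\Pb\big(\|W\|_\infty>a/2\big)+\frac{C_\delta}K .
\]
Let $a,K\to\infty$.
\end{proof}

\begin{proposition}\label{prop:upper1}
Suppose \ref{h:basic} and \ref{h:semi} hold and let $Q$ minimize $\cL_0$. Then $\cL^1(Q)<\infty$ and, for fixed $\delta$,
\[
\limsup_{\nu\to0}\frac{\cL_\nu(Q^{\nu,\delta})-\ell_0}\nu\le\cL^1(Q)+\eps(\delta),\qquad\limsup_{\nu\to0}W_N(Q^{\nu,\delta},Q)\le\sqrt{8\delta\,\cK(Q)} .
\]
\end{proposition}
\begin{proof}
By Proposition \ref{prop:apriori}, $\ent(\mu_1)\le\ent(\rho_1)<\infty$. The first bound follows from \eqref{e:upper}, \eqref{e:S}, \eqref{e:cost} and \eqref{e:I}. For the second, note that
\[
\|Z-X\|_\infty\le\sqrt\nu\sup_{t\le1-\kappa\delta}|\xi^{\nu,\delta}_t|+\sqrt\delta\big(\|\alpha\|_{L^2(0,1)}+\|\dot X\|_{L^2(0,1)}\big)+2\sqrt\nu\,\|W\|_\infty .
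\]
The first and last terms tend to $0$ in probability, by Proposition \ref{prop:tight}. Moreover $\E\|\alpha\|_{L^2}^2\le2\cK(Q)+o(1)$ by \eqref{e:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gamma}]
Propositions \ref{prop:lower} and \ref{prop:upper0} give (i) and its extension. Propositions \ref{prop:lower} and \ref{prop:upper1} give (ii), by letting $\delta=\delta(\nu)\to0$ slowly enough. As $\cL_0$ has a minimizer, $\ell^1<\infty$, and $\cL^1$ never takes the value $-\infty$. The remaining assertions are the usual consequences of $\Gamma$-convergence and of the compactness in Proposition \ref{prop:lower}.
\end{proof}

\subsection{Examples}\label{sec:examples}
Take $F(\mu)=G(\mu)=\int\mu^2dx+\int|x|^2d\mu$, and let $\rho_0=\frac12(c-|x|^2)_+$ be the unique minimizer of $F$ among probability measures. The only minimizer of $\cL_0$ keeps every agent at rest. Since $I(\rho_0)=+\infty$, \cite[Theorem 1.2]{CN} does not apply. Our four hypotheses hold, in the free case. Hence $\ell_\nu=\ell_0+\nu\ent(\rho_0)+o(\nu)$, and under the minimizers of $\cL_\nu$ the process $(\omega_t-\omega_0)/\sqrt\nu$ converges in law to a Brownian motion.

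We now show that \eqref{e:hs} cannot be dropped and that $o(\nu)$ cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $d=1$.
\begin{enumerate}
\item[\textup{(a)}] For every $\gamma\in(0,1/2)$ there are a continuous compactly supported density $\rho_0$ and a bounded continuous $V\ge0$ such that, for $F(\mu)=G(\mu)=\int\mu^2dx+\int V d\mu$, one has $\liminf_{\nu\to0}\nu^{-2\gamma}(\ell_\nu-\ell_0)>0$.
\item[\textup{(b)}] For every positive function $r(\nu)\to0$ there are data satisfying \ref{h:basic} and \ref{h:semi} such that
\[
\limsup_{\nu\to0}\frac{\ell_\nu-\ell_0-\nu\ell^1}{\nu\,r(\nu)}=+\infty .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $2\le k_1<k_2<\dots$ be even integers, and let $a_j>0$ satisfy $\sum_ja_j\le1$. Then
\[
\rho_0(x)=\frac{1-\cos x}{2\pi}\Big(1+\sum_ja_j\cos(k_jx)\Big)\one_{[0,2\pi]}(x)
\]
is a continuous probability density with $\int\cos(k_jx)\rho_0(x)\,dx=a_j/2$.

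(a) Choose $k_j=2^j$, $a_j=c2^{-\gamma j}$ and $V=2(\max\rho_0-\rho_0)$. Then $F(\mu)=\|\mu-\rho_0\|_{L^2}^2+F(\rho_0)$, so $\ell_0=2F(\rho_0)$. If $\cL_\nu(Q)\le\ell_0+1$, Lemma \ref{lem:lower} bounds the second moment of $Q_1$ and gives
\[
\cL_\nu(Q)-\ell_0\ge\int_0^1\Big(\|Q_t-\rho_0\|_{L^2}^2+\frac12\|u_t\|^2_{Q_t}\Big)dt-C\nu .
\]
Pick $j$ with $1/\nu\le k_j<2/\nu$, and let $\varphi=k_j^{-2}(1-\cos k_jx)\one_{[0,2\pi]}\in W^{2,\infty}$. Testing the equation for $u$ with $\varphi$ gives $\frac\nu2|\int\varphi''dQ_t|\le\|u_t\|_{Q_t}/k_j$. Hence, for a.e.\ $t$,
\[
\frac{a_j}2=\int\varphi''d\rho_0\le\sqrt\pi\,\|Q_t-\rho_0\|_{L^2}+2\|u_t\|_{Q_t}.
\]
As $a_j\ge c(\nu/2)^\gamma$, we get $\ell_\nu-\ell_0\ge c'\nu^{2\gamma}-C\nu$ for small $\nu$.

(b) Let $F=0$ and let $G$ prescribe the terminal marginal $\rho_0$. Then $\ell_0=0$ and $\ell^1=\ent(\rho_0)$. We project on the terminal time, use Pinsker's inequality and test with $\cos(k_jx)$. For $\nu=k_j^{-2}$ this gives
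\[
\frac{\ell_\nu}\nu-\ell^1\ge H(\rho_0|\rho_0*\tau_\nu)\ge\frac12\|\rho_0-\rho_0*\tau_\nu\|_{L^1}^2\ge\frac{a_j^2}8\big(1-e^{-1/2}\big)^2 .
\]
Take $a_j=2^{-j}$ and $k_j$ so large that $r(k_j^{-2})\le8^{-j}$.
\end{proof}

\section{Gaussian fluctuations}\label{sec:clt}
In this section we prove Theorem \ref{th:clt}. Throughout, \ref{h:basic} and \ref{h:semi} hold, $Q$ is a minimizer of $\cL_0$, and $T$ is as in the theorem. We take $\delta\le\bar\delta$ so small that $\delta<T\le1-\kappa\delta$.

\subsection{The limit process}
The first lemma serves only to define the centring in $\Xi^\nu$.

\begin{lemma}\label{lem:centre}
There is a Borel map $\Psi:\R^d\to\Omega$ such that $\omega=\Psi(\omega_0)$ for $Q$-a.e.\ $\omega$.
\end{lemma}
\begin{proof}
Let $X,X'\sim Q$ be conditionally independent given $X_0=X_0'$. It suffices to show that $Y=X-X'$ vanishes. As long as $\int_0^t|\dot Y|^2\le\nu$, we have $|Y_t|\le\sqrt{\nu t}$. Hence Lemma \ref{lem:twopoint} with $s=0$ and \eqref{e:D1} give
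\[
\nu\,\Pb\Big(\int_0^\delta|\dot Y_t|^2dt>\nu\Big)\le\E\int_0^\delta|\dot Y_t|^2\one_{|Y_t|\le\sqrt{\nu t}}\,dt\le2C_d\,\nu\,\eps(\delta).
\]
Dividing by $\nu$ and letting $\nu\to0$, we see that $Y=0$ on $[0,\delta]$ with probability at least $1-2C_d\eps(\delta)$. Next, by the Cauchy--Schwarz inequality, Lemma \ref{lem:twopoint} and \eqref{e:D2},
\[
\Pb\Big(Y_\delta=0,\ \sup_J|Y|>r\Big)\le\frac1r\E\int_J|\dot Y_t|\one_{0<|Y_t|\le r}\,dt\le C_\delta\Big(\E\int_J\one_{0<|Y_t|\le r}\,dt\Big)^{1/2}\xrightarrow[r\to0]{}0 .
\]
Thus $Y=0$ on $[0,1-\kappa\delta]$ with probability at least $1-2C_d\eps(\delta)$. Let $\delta\to0$.
\end{proof}

Under \ref{h:local} we set $A_t=\nabla v_t(X_t)$. By \eqref{e:gradv},
\begin{equation}\label{e:A}
\E\int_J|A_t|^2dt<\infty,\qquad \Sigma:=\int_0^Tt|A_t|^2dt<\infty\quad\text{a.s.}
\end{equation}
Let $\xi^\delta$ be the solution on $[0,1-\kappa\delta]$ of the linear equation
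\[
\xi^\delta_t=\int_0^t\one_{s>\delta}\,A_s\xi^\delta_s\,ds+W_t .
\]
We do not know that $A$ is integrable near $t=0$, so equation \eqref{e:xi} needs an argument.

\begin{lemma}\label{lem:xi}
Suppose \ref{h:local} holds. Almost surely \eqref{e:xi} has a unique solution with $\xi-W\in H^1(0,T)$, and $\xi^\delta\to\xi$ uniformly on $[0,T]$ as $\delta\to0$. Given $X$, the process $\xi$ is centred Gaussian.
\end{lemma}
\begin{proof}
Since $\E[\int_0^T|A_tW_t|^2dt\,|\,X]=\Sigma$, we have $AW\in L^2(0,T)$ a.s. For $y=\frac d{dt}(\xi-W)$, equation \eqref{e:xi} reads $y=AW+\mathsf Vy$, where $(\mathsf Vy)_t=A_t\int_0^ty_s\,ds$. We have
\[
\|\mathsf Vy\|^2_{L^2(0,t)}\le\int_0^ts|A_s|^2\,\|y\|^2_{L^2(0,s)}\,ds .
\]
By iteration, $\|\mathsf V^n\|^2\le\Sigma^n/n!$ on $L^2(0,T)$. The same holds for $\mathsf V_\delta=\one_{t>\delta}\mathsf V$. So $\mathrm{Id}-\mathsf V$ and $\mathrm{Id}-\mathsf V_\delta$ are invertible, with inverses bounded in terms of $\Sigma$ only. This gives existence and uniqueness.

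The function $y^\delta=\frac d{dt}(\xi^\delta-W)$ satisfies $(\mathrm{Id}-\mathsf V_\delta)(y-y^\delta)=\one_{t\le\delta}\,y$. Hence $y^\delta\to y$ in $L^2(0,T)$. Given $X$, each $\xi^\delta$ is a continuous linear function of $W$, so it is centred Gaussian, and so is the limit.
\end{proof}

\subsection{Fluctuations of the recovery sequence}
\begin{proposition}\label{prop:cltrec}
Suppose \ref{h:local} holds. For fixed $\delta$, $\sup_{t\le T}|\xi^{\nu,\delta}_t-\xi^\delta_t|\to0$ in probability as $\nu\to0$. Here $\xi^\delta$ is built from the same pair $(X,W)$ as $\xi^{\nu,\delta}$.
\end{proposition}
\begin{proof}
With the notation of \eqref{e:dec}, let $e_t=\beta_t-A_t\xi_t^{\nu,\delta}$ for $t\in J$. Fix $R\ge1$ and set
\[
q_\nu(t)=\E\big[\min\{1,|e_t|\}\one_{|\xi^{\nu,\delta}_t|\le R}\big].
\]
For a.e.\ $t\in J$, Proposition \ref{prop:diff} allows us to apply Lemma \ref{lem:lin} to the coupling $(X_t,Z_t)$, with $s=\nu\delta$. It shows that $q_\nu(t)\one_{D_t(\nu\delta)\le K\nu\delta}\to0$ for every $K$. By \eqref{e:D2}, the set of $t\in J$ with $D_t(\nu\delta)>K\nu\delta$ has measure at most $C_\delta/K$. Hence $\int_Jq_\nu\,dt\to0$.

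By \eqref{e:beta} and \eqref{e:A}, $e_t\one_{|\xi_t^{\nu,\delta}|\le R}$ is bounded in $L^2(\Pb\otimes dt)$ for small $\nu$. Since it tends to $0$ in measure, it tends to $0$ in $L^1(\Pb\otimes dt)$. As $R$ is arbitrary, Proposition \ref{prop:tight} gives $\int_J|e_t|\,dt\to0$ in probability. The two processes coincide on $[0,\delta]$, and by \eqref{e:dec} and Gronwall's lemma
\[
\sup_J|\xi^{\nu,\delta}-\xi^\delta|\le\Big(\int_J|e_t|\,dt+\sup_J|n-W|\Big)\exp\Big(\int_J|A_t|\,dt\Big).
\]
The last factor is a.s.\ finite and its law does not depend on $\nu$. We conclude by \eqref{e:n}.
\end{proof}

\subsection{Comparison with almost minimizers}
\begin{proposition}\label{prop:tv}
Let $Q$ minimize $\cL^1$, let $Q^\nu$ be almost minimizers, and suppose \ref{h:stable} holds. Then
\[
\limsup_{\nu\to0}\|Q^\nu-Q^{\nu,\delta}\|_{TV}^2\le\eps(\delta)+4\lambda d\delta .
\]
\end{proposition}
\begin{proof}
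Let $\bar Q=\frac12(Q^\nu+Q^{\nu,\delta})$. By Pinsker's inequality,
\[
\frac{H(Q^\nu|R^\nu)+H(Q^{\nu,\delta}|R^\nu)}2-H(\bar Q|R^\nu)=\frac{H(Q^\nu|\bar Q)+H(Q^{\nu,\delta}|\bar Q)}2\ge\frac12\|Q^\nu-Q^{\nu,\delta}\|^2_{TV}.
\]
Since $\cL_\nu(\bar Q)\ge\ell_\nu$, hypothesis \ref{h:stable} yields
\[
\nu\|Q^\nu-Q^{\nu,\delta}\|_{TV}^2\le\big(\cL_\nu(Q^\nu)-\ell_\nu\big)+\big(\cL_\nu(Q^{\nu,\delta})-\ell_\nu\big)+4\lambda\sup_tW_2^2(Q^\nu_t,\mu_t).
\]
The first term is $o(\nu)$. By Proposition \ref{prop:upper1} and the expansion of $\ell_\nu$, the second is at most $\nu\eps(\delta)+o(\nu)$. This settles the case $\lambda=0$.

If $\lambda>0$, then $Q^\nu\to Q$ by assumption. Let $P^\nu$ be as in \eqref{e:lower}. We have $\cL_\nu(Q^\nu)=\ell_0+\nu\cL^1(Q)+o(\nu)$ and $\liminf_\nu\ent(Q_1^\nu)\ge\ent(Q_1)$, so $\cL_0(P^\nu)-\ell_0=o(\nu)$. Also $\sup_tW_N(P^\nu_t,Q_t)\le W_N(Q^\nu,Q)\to0$. Nondegeneracy now gives $\sup_tW_2^2(Q^\nu_t,\rho_t)=o(\nu)$. By \eqref{e:heat}, $\sup_tW_2^2(Q^\nu_t,\mu_t)\le d\nu\delta+o(\nu)$, and the claim follows.
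\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Let $\eta(\delta)=(\eps(\delta)+4\lambda d\delta)^{1/2}$, which tends to $0$ with $\delta$. By Propositions \ref{prop:upper1} and \ref{prop:tv},
\[
\limsup_\nu W_N(Q^\nu,Q)\le\eta(\delta)+\sqrt{8\delta\,\cK(Q)} ,
\]
so $Q^\nu\to Q$. Since $Z_0=X_0$ and $X=\Psi(X_0)$, we have $\Xi^\nu(Z)=\xi^{\nu,\delta}$. Propositions \ref{prop:tight} and \ref{prop:tv} then show that the double limit in (i) is at most $\eta(\delta)$. Letting $\delta\to0$ proves (i).

Suppose \ref{h:local} holds. The assertions on $v$ and $\xi$ follow from Proposition \ref{prop:diff} and from Lemmas \ref{lem:centre} and \ref{lem:xi}. Let $\varphi:\R^d\times C([0,T];\R^d)\to[0,1]$ be Lipschitz. The law of $(X_0,\xi^\delta)$ does not depend on $\nu$, so Propositions \ref{prop:cltrec} and \ref{prop:tv} give
\[
\limsup_{\nu\to0}\Big|\int\varphi\big(\omega_0,\Xi^\nu(\omega)\big)\,dQ^\nu(\omega)-\E\,\varphi(X_0,\xi^\delta)\Big|\le\eta(\delta).
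\]
By Lemma \ref{lem:xi}, $\E\,\varphi(X_0,\xi^\delta)\to\E\,\varphi(X_0,\xi)$ as $\delta\to0$. This proves (ii).
\end{proof}

\end{document}
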